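# When Myopic Active Learning Works: A Trichotomy for Random Field Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Most Bayesian active learning criteria are myopic: they score an example using the posterior distribution of a few labels at a time. We determine how many labels such criteria need to match the prediction error of the best policy with $k$ labels, for every family of random field priors generated by finitely many positive potentials. There are only three answers. If the potentials do not interact, $k$ labels suffice. If they interact and are log-supermodular under some ordering of the classes, the answer is $\Theta(k^2)$ at fixed accuracy. In all other cases no budget suffices, for any fixed depth of lookahead. The quadratic bound is attained by a covariance version of the maximum Gibbs error criterion. Whenever some policy reaches error $\eta$ with $k$ labels, this criterion reaches $2\eta$ with $O(k^2\log^2(2/\eta))$ labels, regardless of the size of the pool, the number of hypotheses and the noise. We prove guarantees in the non-adaptive, adaptive and batch settings. In the batch setting, matching the best policy to a given additive error takes no extra rounds.

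## 1 Introduction

A pool-based active learner is judged by the error of its final predictions. Guarantees for greedy criteria under general priors usually concern a surrogate. Cuong, Lee, Ye, Chai and Chieu [1] proved that their maximum Gibbs error criterion (maxGEC) nearly maximizes the policy Gibbs error, in the hope that this would leave a small posterior error. It need not. Suppose a pool holds $T$ independent fair coins and a much larger number of copies of one bit with mean $1/3$. Then maxGEC spends $T$ queries on the coins, although one query would remove almost all of the error.

Criteria such as expected error reduction [3] and expected predictive information gain [4] look at the effect of a query on other predictions. They are still myopic, and they fail when labels are informative only in combination, as in a parity [5]. Existing competitive bounds for noisy labels grow with the logarithm of the number of hypotheses or of the inverse of the smallest prior probability. In a conditional random field (CRF), both quantities can be linear in the size of the pool. So these bounds do not tell us for which CRFs a myopic criterion can be trusted.

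In this paper, we answer that question for every finite set of positive potentials, with any number of classes, when the graph, the unary terms and the latent variables are arbitrary. Our main result (Theorem 6) is a trichotomy. To match the best policy with $k$ labels, myopic criteria need at most $k$ labels, or $\Theta(k^2)$ labels, or unboundedly many. The cost is bounded exactly when some ordering of the classes makes all the potentials log-supermodular. For example, the usual prior that rewards equal labels on neighboring nodes has quadratic cost for two classes and unbounded cost for three.

For the upper bound we use the *maximum Gibbs covariance criterion* (maxGCC). Like maxGEC, it compares two labelings drawn from the posterior, but it weights their difference on a candidate by their difference on the test examples. For every log-supermodular prior, maxGCC comes within a factor $1+\epsilon$ of the optimal error. In particular, if some policy reaches error $\eta$ with $\mathrm{polylog}(1/\eta)$ labels, then maxGCC reaches $2\eta$ with $\mathrm{polylog}(1/\eta)$ labels. The same holds for expected predictive information gain.

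The main tool is a coupling that lets one batch policy simulate another, round by round, without querying the same examples. It builds on the decision tree inequality of O'Donnell, Saks, Schramm and Servedio [6] and its extension to monotonic measures [7].

## 2 Preliminaries

Let $V$ be a finite set of examples and $\mathcal Y=\{0,\dots,r\}$ the set of labels, with $r\ge1$. An *instance* consists of a pool $X\subseteq V$, a probability vector $w$ of test weights on $V$, and a prior $p_0$ on labelings $\mathbf y\in\mathcal Y^V$. Test examples may lie inside or outside the pool. As in [1], a prior on probabilistic hypotheses matters only through the distribution $p_0$ that it induces. The labeling is drawn once, so noise is persistent. Repeating a query is allowed but reveals nothing.

We write $p_{\mathcal D}$ for the posterior given labeled examples $\mathcal D$, and $p_{\mathcal D}[c;v]$ for the posterior probability that $y_v=c$. The Bayes error given $\mathcal D$ is
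$$b(\mathcal D)=\sum_v w_v\big(1-\max_c p_{\mathcal D}[c;v]\big).$$
If $\mathcal D$ is the set collected by a policy $\pi$, the *error* and *posterior Gibbs error* of $\pi$ are
$$\mathrm{err}(\pi)=\mathbb E\,b(\mathcal D),\qquad \mathrm{gib}(\pi)=\mathbb E\sum_v w_v\Big(1-\sum_c p_{\mathcal D}[c;v]^2\Big).$$
We have $\mathrm{err}\le\mathrm{gib}\le2\,\mathrm{err}$. Let $\mathrm{OPT}_k$ be the least error of an adaptive policy with $k$ queries. A *batch policy* selects a set of examples in each round, using only the labels from earlier rounds.

A nonnegative function $F$ on labelings is *log-supermodular* if
$$F(\mathbf a\vee\mathbf a')\,F(\mathbf a\wedge\mathbf a')\ge F(\mathbf a)\,F(\mathbf a')\quad\text{for all }\mathbf a,\mathbf a',$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. We call a log-supermodular prior *attractive*. Unary functions are log-supermodular, and the property is preserved by products, limits and marginalization, including over real variables [10, 11]. Attractive priors therefore include:

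- binary CRFs with submodular energies, arbitrary unary terms and latent nodes, with each label independently flipped at its own rate in $[0,1/2]$;
- all binary chain and tree CRFs, after swapping the two label names at suitable nodes;
- ordinal CRFs whose edge energies are convex in the label difference;
- probit and logistic classifiers on a Gaussian field whose precision matrix has nonpositive off-diagonal entries, such as a regularized graph Laplacian.

## 3 Maximum Gibbs Covariance Criterion for Active Learning

Let $\bar y=\sum_v w_vy_v$. The *Gibbs covariance* of an example $x$ is
$$\Gamma_{\mathcal D}(x)\stackrel{\text{def}}{=}\mathrm{Cov}_{p_{\mathcal D}}(y_x,\bar y)=\tfrac12\,\mathbb E\big[(y_x-y'_x)(\bar y-\bar y')\big],\tag{1}$$
where $\mathbf y,\mathbf y'$ are independent draws from $p_{\mathcal D}$. For independent binary labels and uniform weights, it is proportional to the Gibbs error of $x$. If a set $S$ has been selected but not yet labeled, we average over its labels:
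$$\Gamma_{\mathcal D}(x\mid S)\stackrel{\text{def}}{=}\mathbb E_{\mathbf y_S\sim p_{\mathcal D}}\,\Gamma_{\mathcal D\cup(S,\mathbf y_S)}(x).$$

Our first theorem says that a policy which leaves little covariance after each round competes with every policy that has the same number of rounds.

**Theorem 1.** *Let $p_0$ be attractive. Let $\sigma$ be any batch policy with $L$ rounds, which selects $S_j$ after observing $\mathcal D_{j-1}$, and put*
$$\gamma_j=\mathbb E\max_{x\in X}\Gamma_{\mathcal D_{j-1}}(x\mid S_j).$$
*For every batch policy $\pi$ with batch sizes $s_1,\dots,s_L\ge0$,*
$$\mathrm{err}(\sigma)\le\mathrm{err}(\pi)+2\sum_js_j\gamma_j,\qquad \mathrm{gib}(\sigma)\le\mathrm{gib}(\pi)+4\sum_js_j\gamma_j.$$

The proof is in Section A of the supplementary material. We run $\pi$ on a virtual labeling that shares its randomness with the true one. We then delete the virtual queries from first to last. Each deletion moves the whole labeling in one direction, so its cost is a covariance.

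The next theorem shows that a large covariance forces a large information gain. Logarithms are natural.

**Theorem 2.** *For every prior, $\Gamma_{\mathcal D}(x)^2\le\frac{r^4}{2}\,b(\mathcal D)\sum_vw_vI_v$, where $I_v$ is the mutual information of $y_x$ and $y_v$ under $p_{\mathcal D}$.*

*Proof.* Pinsker's inequality gives $\mathrm{Var}(\mathbb E[y_x\mid y_v])\le r^2I_v/2$. Comparing $y_v$ with its mode gives $\mathrm{Var}(y_v)\le r^2b_v$, where $b_v=1-\max_cp_{\mathcal D}[c;v]$. Hence $|\mathrm{Cov}(y_x,y_v)|\le r^2\sqrt{b_vI_v/2}$. Sum with weights $w_v$ and apply Cauchy–Schwarz. $\square$

For the rest of this section, $p_0$ is attractive, $k\ge1$, and $\eta,\epsilon\in(0,1]$. We use the abbreviations
$$\Delta(k,T)=r^2k\sqrt{\frac{2\ln(r+1)}{T}},\qquad\Lambda=\ln\frac{er}{\eta},\qquad T^*=18\,r^4k^2\Lambda\,(\Lambda+\epsilon^{-2}).$$
The algorithms do not need to know $k$, $\eta$ or $\epsilon$.

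### 3.1 The Non-adaptive Setting

Non-adaptive maxGCC starts with $S=\emptyset$ and repeatedly adds an example that maximizes $\Gamma_\emptyset(x\mid S)$.

**Theorem 3.** *Let $\sigma$ select $T$ examples by non-adaptive maxGCC, and let $\pi$ be any non-adaptive policy with $k$ queries. Then $\mathrm{err}(\sigma)\le\mathrm{err}(\pi)+\Delta(k,T)$. If $\mathrm{err}(\pi)\le\eta$ and $T\ge2T^*$, then $\mathrm{err}(\sigma)\le\mathrm{err}(\pi)+\epsilon\eta$.*

### 3.2 The Adaptive Setting

Adaptive maxGCC queries $\arg\max_x\Gamma_{\mathcal D}(x)$ and updates $\mathcal D$ after each label.

**Theorem 4.** *Let $\sigma$ make $T$ queries by adaptive maxGCC. Then $\mathrm{err}(\sigma)\le\mathrm{OPT}_k+\Delta(k,T)$. If $\mathrm{OPT}_k\le\eta$ and $T\ge2T^*$, then $\mathrm{err}(\sigma)\le\mathrm{OPT}_k+\epsilon\eta$.*

### 3.3 The Batch Setting

In each round, batch maxGCC starts with $S=\emptyset$ and adds $m$ examples, each maximizing $\Gamma_{\mathcal D}(x\mid S)$. It then queries $S$ and updates $\mathcal D$.

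**Theorem 5.** *Let $\sigma$ run batch maxGCC for $L$ rounds with batch size $m$. Let $\pi$ be any policy with $R$ batches of size $s$, and put $k=Rs$.*

*(a) If $L\ge R$, then $\mathrm{err}(\sigma)\le\mathrm{err}(\pi)+\Delta(k,Lm)$.*

*(b) If $\mathrm{err}(\pi)\le\eta$ and $L\ge2\Lambda R+T^*/m$, then $\mathrm{err}(\sigma)\le\mathrm{err}(\pi)+\epsilon\eta$.*

Part (a) allows $L=R$, so larger batches make up for the lack of planning without any additional interaction.

Theorems 3–5 are proved in Section B. Against any fixed competitor $\pi$, the proofs also bound $\mathrm{gib}(\sigma)-\mathrm{gib}(\pi)$ by twice the stated excess. They apply equally to the rule that maximizes the predictive information gain $\sum_vw_vI(y_x;y_v\mid\mathcal D,\mathbf y_S)$.

## 4 Computing maxGCC

### 4.1 Exact Computation for Conditional Random Fields

Multiplying the posterior by $e^{t\bar y}$ changes only the unary terms. The derivative at $t=0$ of the resulting mean of $y_x$ is $\Gamma_{\mathcal D}(x)$. Thus one sum-product pass, carrying a first derivative with each message, gives the scores of all examples. For chains and other models of bounded treewidth, a step of adaptive maxGCC costs a constant multiple of a step of uncertainty sampling.

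### 4.2 Approximation by Sampling

Equation (1) gives an unbiased estimate from two posterior samples. For $\Gamma_{\mathcal D}(x\mid S)$, the second sample is drawn conditionally on agreeing with the first on $S$. By Hoeffding's inequality, $O(r^4\xi^{-2}\log(2|X|))$ pairs find an example whose score is within $\xi$ of the maximum in expectation. The guarantees then hold with the competitor's error increased by $2k\xi$ (Section B).

So maxGCC runs in time polynomial in $|V|$, $T$, $r$ and $1/\xi$ whenever posterior sampling is efficient. We do not claim that inference is easy for every attractive prior; see [14].

## 5 Limits of Myopic Criteria

Let $\mathcal F$ be a finite set of *potentials* $F:\mathcal Y^{a}\to(0,\infty)$, of any arities $a$. An $\mathcal F$-model is a distribution proportional to a product of arbitrary nonnegative unary factors and of potentials from $\mathcal F$, each applied to a tuple of distinct variables. Factors may repeat. Let $\mathcal P(\mathcal F)$ consist of the marginals of $\mathcal F$-models and their limits. The variables summed out play the role of the hypothesis, and limits allow hard constraints.

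A *rule of order $\ell$* knows $\mathcal F$, $V$, $X$, $w$ and the budgets. Before each query it is shown the labels obtained so far and the exact posterior distribution of every set of at most $\ell$ labels in $V$. It may use randomness, memory and unlimited computation. Its final predictions are the Bayes predictions under the true prior.

MaxGEC, maximum entropy and least confidence have order 1. Adaptive maxGCC, expected error reduction and predictive information gain have order 2. Planning $h$ steps ahead to minimize the error has order $h+1$.

Let $T_\ell(k,\epsilon)$ be the least $T$ such that some rule of order $\ell$, using $T$ queries, has error at most $\mathrm{OPT}_k+\epsilon$ on every instance with prior in $\mathcal P(\mathcal F)$.

**Theorem 6 (Trichotomy).** *Let $\ell\ge2$, $0<\epsilon\le1/128$ and $k\ge24\ell^2\ln(1/\epsilon)$.*

*(i) If every potential in $\mathcal F$ is a product of unary functions, then $T_\ell(k,\epsilon)\le k$.*

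*(ii) Otherwise, if some ordering of $\mathcal Y$ makes every potential log-supermodular, then for an absolute constant $c>0$,*
$$\frac{c\,k^2}{\ell^6\,\epsilon^2\ln(1/\epsilon)}\le T_\ell(k,\epsilon)\le\Big\lceil\frac{2r^4\ln(r+1)\,k^2}{\epsilon^2}\Big\rceil.$$

*(iii) If there is no such ordering, then $T_\ell(k,\epsilon)=\infty$. Indeed, for every rule of order $\ell$ and every $T$, there is an instance with $\mathrm{OPT}_{\ell+1}=0$ on which the rule has error at least $0.49$ after $T$ queries.*

For $J>0$, the Potts potential $\exp(J\mathbf 1[a=a'])$ falls in case (ii) with two classes and in case (iii) with three or more. In case (ii), even lookahead of depth $k^{o(1)}$ does not improve the exponent of $k$.

The proof is in Section C. It hides a few informative blocks of examples among decoys that have the same marginals of order $\ell$. These instances use a test example outside the pool. The separation remains when the learner is tested on the pool itself, as in [1].

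**Theorem 7.** *Fix $\ell$, and let $\mathcal F$ be in case (ii) or (iii). For all large $T$ there is $\eta=\Theta(1/(T\log T))$ with the following property. For every rule of order $\ell$ there is an instance with $X=V$, uniform $w$ and prior in $\mathcal P(\mathcal F)$, on which the rule has error at least $3\eta$ after $T$ queries, while $\mathrm{OPT}_k\le\eta$ for*
$$k=O(\sqrt T\log^4T)\ \text{ in case (ii)},\qquad k=O(\log^2T)\ \text{ in case (iii)}.$$

Together, Theorems 4 and 7 show that myopic rules are guaranteed to preserve polylogarithmic label complexity in exactly the log-supermodular families.

## 6 Related Work

The guarantees in [1], and those for general losses in [2], concern forms of version space reduction. For noisy identification and decision problems, EC$^2$ [15] is competitive up to a factor logarithmic in the inverse of the smallest outcome probability. The analyses in [16, 17] depend on the logarithm of the number of hypotheses and on a noise parameter. The agnostic algorithm of [18] also pays the logarithm of the number of hypotheses. Our bounds contain none of these quantities, at the price of a structural assumption and a quadratic dependence on $k$.

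For random fields, Krause and Guestrin [22] study dynamic programming on chains and prove hardness on polytrees. Greedy risk reduction for Gaussian fields appears in [12]. The Gibbs covariance is closely related to the $\Sigma$-optimality score $\mathrm{Cov}(y_x,\bar y)^2/\mathrm{Var}(y_x)$, for which [13] gives a guarantee on Gaussian variance reduction. Mussmann [19] bounds the risk of myopic selection in Bayesian linear regression in terms of a leverage score. In these Gaussian problems, the objective does not depend on the observed values, so adaptivity plays no role. Greedy maximization of conditional covariance has also been used to learn the structure of ferromagnetic models [23].

The closest work in technique is that of Blanc, Lange and Tan [9]. They combine a version of the inequality of [6] with an impurity potential to analyze greedy decision trees for one monotone target over independent features. They obtain an additive guarantee with a quadratic loss in the logarithm of the tree size, and a nearly matching lower bound for impurity heuristics. Our potential argument follows theirs. Duminil-Copin, Raoufi and Tassion [7] extended [6] to monotonic measures, and Hutchcroft [8] states the two-function form. Sampling with shared uniform variables comes from [7], and the additive bound in Theorem 4 can essentially be obtained by combining [7, 8, 9]. To our knowledge, the interleaved simulation of Theorem 1, the relative-error and batch guarantees, and Theorems 6 and 7 are new.

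The algebraic alternative in Lemma 3 is essentially known from the classification of conservative valued and counting constraint problems [20, 21], and its graph on pairs of labels follows [20]. We include a short proof for positive potentials.

## 7 Conclusion

We classified the families of random field priors in which myopic active learning can compete with optimal planning. They are the log-supermodular families, and there the worst-case cost of myopia is quadratic unless the labels are independent. MaxGCC attains this bound with a relative-error guarantee. Our lower bounds do not cover algorithms that inspect the latent structure of the model, and it remains open whether such an algorithm can efficiently beat $k^2$ on all attractive priors. Averaging over unknown CRF weights need not preserve attractiveness, so that setting also needs further work.

---

# Supplementary Material

## A Proof of Theorem 1

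### A.1 Sampling a Labeling by Monotone Steps

A *box* is a product of intervals in $\mathcal Y^V$ with positive prior mass. Write $\beta\le\beta'$ if, in every coordinate, each endpoint of $\beta$ is at most the corresponding endpoint of $\beta'$.

A *step* consists of a pair $(v,c)\in V\times\{1,\dots,r\}$ and a *seed* $u\in(0,1)$. It replaces a box $\beta$ by
$$\beta^+=\beta\cap\{y_v\ge c\}\ \text{ if }u<p_0[y_v\ge c\mid\beta],\qquad\beta^-=\beta\cap\{y_v<c\}\ \text{ otherwise}.$$
The result is again a box, and $\beta^-\le\beta\le\beta^+$ whenever these are boxes.

**Lemma 1.** *Let $p_0$ be attractive and $\beta\le\beta'$. Then $p_0[\cdot\mid\beta']$ stochastically dominates $p_0[\cdot\mid\beta]$. Applying the same step to both boxes preserves their order.*

*Proof.* The four functions theorem [10] states that if nonnegative functions satisfy $f_1(\mathbf a)f_2(\mathbf a')\le f_3(\mathbf a\vee\mathbf a')f_4(\mathbf a\wedge\mathbf a')$ for all $\mathbf a,\mathbf a'$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. For an increasing event $U$, apply it to the restrictions of $p_0$ to $\beta\cap U$, $\beta'$, $\beta'\cap U$ and $\beta$. This gives $p_0[U\mid\beta]\le p_0[U\mid\beta']$.

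In particular, a common step cannot move $\beta$ up and $\beta'$ down. Each of the other three outcomes preserves the order of the endpoints. $\square$

Consider a list of steps with independent uniform seeds, in which each pair $(v,c)$ is a function of the earlier seeds. A *world* starts from $\mathcal Y^V$ and executes the steps at a fixed set of positions in the list. Suppose it ends by executing a step for every pair $(v,c)$. Its last box is then a single labeling $Y$.

**Lemma 2.** *Given all seeds up to any position, $Y$ has distribution $p_0[\cdot\mid\beta]$, where $\beta$ is the current box of that world.*

*Proof.* For each labeling $\mathbf a$, the process $p_0[\mathbf a\mid\beta]$ is a martingale with respect to the seeds. A skipped step leaves it unchanged, and an executed step splits $\beta$ with the correct conditional probabilities. Its final value is $\mathbf 1[Y=\mathbf a]$. $\square$

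### A.2 Interleaving the Two Policies

By averaging over their random bits, we may assume that both policies are deterministic. We may pad the batches of $\sigma$ to a fixed size by repeating queries. To *read* $x$ means to list the $r$ steps $(x,1),\dots,(x,r)$. Executing them determines $y_x$.

We build one list of steps, each marked real or virtual. The *real world* executes only the real steps, and the *virtual world* executes all steps. In round $j$:

1. The policy $\sigma$ selects $S_j$ from its earlier labels in the real world. We read $S_j$ with real steps.
2. The policy $\pi$ selects $S'_j$ from its earlier labels in the virtual world. We read $S'_j$ with virtual steps.

After round $L$, we read all of $V$ with real *closing* steps.

Number the virtual steps $1,\dots,n$. Let world $i$ execute all real steps and the virtual steps $i,\dots,n$, and let $Y^i$ be its final labeling. Thus $Y^1$ is the virtual labeling and $Y^{n+1}$ is the real one. By Lemma 2, both have distribution $p_0$. The two runs above are the runs of $\pi$ on $Y^1$ and of $\sigma$ on $Y^{n+1}$.

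Write $\|\mathbf a\|=\sum_vw_v|a_v|$. Suppose virtual step $i$ belongs to round $j$ and has pair $(x,c)$. Before this step, worlds $i$ and $i+1$ have executed only real steps. Both are therefore at the box $\beta$ of labelings consistent with $\mathcal D_j$. World $i$ now moves to $\beta^+$ or $\beta^-$, and world $i+1$ stays at $\beta$. From then on, they execute identical steps.

By Lemma 1, $Y^i\ge Y^{i+1}$ in the first case and $Y^i\le Y^{i+1}$ in the second. So $\|Y^i-Y^{i+1}\|$ is the difference of the two values of $\bar y$, with a sign fixed by the seed of step $i$. Apply Lemma 2 to both worlds just after this step. With $q=p_0[y_x\ge c\mid\beta]$, we get
$$\begin{aligned}
\mathbb E\big[\|Y^i-Y^{i+1}\|\ \big|\ \text{earlier seeds}\big]
&=q\big(\mathbb E[\bar y\mid\beta^+]-\mathbb E[\bar y\mid\beta]\big)+(1-q)\big(\mathbb E[\bar y\mid\beta]-\mathbb E[\bar y\mid\beta^-]\big)\\
&=2\,\mathrm{Cov}_{p_{\mathcal D_j}}\big(\mathbf 1[y_x\ge c],\bar y\big),
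\end{aligned}$$
where terms of probability zero are omitted. The sum over $c$ is $2\Gamma_{\mathcal D_j}(x)$. By the triangle inequality,
$$\mathbb E\|Y^1-Y^{n+1}\|\le2\sum_j\mathbb E\sum_{x\in S'_j}\Gamma_{\mathcal D_j}(x).$$
The batch $S'_j$ is determined by the seeds before round $j$. Given those seeds, the real labeling has distribution $p_{\mathcal D_{j-1}}$, so $\Gamma_{\mathcal D_j}(x)$ has conditional mean $\Gamma_{\mathcal D_{j-1}}(x\mid S_j)$. Hence
$$\mathbb E\|Y^1-Y^{n+1}\|\le2\sum_js_j\gamma_j.\tag{2}$$

Now take the Bayes predictions of $\pi$. Their expected loss on $Y^1$ is $\mathrm{err}(\pi)$. They are determined before the closing steps, at which point $Y^{n+1}$ has conditional distribution $p_{\mathcal D_L}$. Their expected loss on $Y^{n+1}$ is therefore at least $\mathrm{err}(\sigma)$. The two losses differ by at most $\|Y^1-Y^{n+1}\|$, so (2) proves the first inequality.

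The posterior Gibbs error is the Bayes risk of the Brier loss, which takes values in $[0,2]$. The same argument with this loss proves the second inequality. $\square$

## B Proofs of Theorems 3, 4 and 5

**Scores decrease within a batch.** By Lemma 1, under any posterior, both $\mathbb E[y_x\mid y_{x'}]$ and $\mathbb E[\bar y\mid y_{x'}]$ are nondecreasing in $y_{x'}$. Two nondecreasing functions of one variable have nonnegative covariance. Taking $x'=x$ shows that scores are nonnegative. The law of total covariance gives
$$\Gamma_{\mathcal D}(x\mid S\cup\{x'\})\le\Gamma_{\mathcal D}(x\mid S).\tag{3}$$

**Progress over a window.** Number the examples selected by $\sigma$ in order. Let $B_t$ be the expected Bayes error given the labels of the first $t$ of them. Let $\Phi_t$ be the expected value of $\sum_vw_vH(y_v)$ under the corresponding posterior, where $H$ is Shannon entropy. Both sequences are nonincreasing. Fano's inequality and concavity give
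$$\Phi_t\le\min\{\ln(r+1),\ B_t\ln(er/B_t)\}.\tag{4}$$

If example $t+1$ is selected in round $j$, its expected score is at least $\gamma_j$, by (3). Theorem 2 and Cauchy–Schwarz then give
$$\gamma_j^2\le\tfrac{r^4}{2}\,B_t\,(\Phi_t-\Phi_{t+1}).\tag{5}$$
Take a window of at least $R$ consecutive rounds that starts after $t$ labels and contains $n$ labels. Summing (5) shows that the average of $\gamma_j^2$ over the window is at most $r^4B_t\Phi_t/(2n)$.

Place the $R$ batches of $\pi$, in order, at the $R$ rounds of the window with smallest $\gamma_j$. Set $s_j=0$ in all other rounds. Theorem 1, applied to $\sigma$ stopped at the end of the window, yields
$$B_{t+n}\le\mathrm{err}(\pi)+r^2k\sqrt{2B_t\Phi_t/n}.\tag{6}$$
With $t=0$, this proves Theorem 5(a).

**Relative error.** The function $z^2\ln(er/z)$ increases on $(0,1]$, so (4) gives $\sqrt{B_t\Phi_t}\le\max(B_t,\eta)\sqrt\Lambda$. Hence a window with $n\ge2r^4k^2\Lambda/\delta^2$ satisfies
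$$B_{t+n}\le\mathrm{err}(\pi)+\delta\max(B_t,\eta).$$
After $i$ windows with $\delta=1/2$, the error is at most $2\eta+2^{-i}$, by induction. So $\lceil\log_2(1/\eta)\rceil$ such windows bring it to $3\eta$ or below. One more window with $\delta=\epsilon/3$ brings it to at most $\mathrm{err}(\pi)+\epsilon\eta$.

There are at most $2\Lambda$ windows, and each needs at most $R+2r^4k^2\Lambda/(m\delta^2)$ rounds. The total is at most $2\Lambda R+T^*/m$. This proves Theorem 5(b).

**The other two settings.** Theorem 4 is the case $m=s=1$, because $2\Lambda k\le T^*$ and because $\Delta(k,T)>1$ when $T<k$.

For Theorem 3, apply Theorem 1 with one round to the set $S$ of the first $t+n$ selected examples. By (3), each of the last $n$ had score at least $\max_x\Gamma_\emptyset(x\mid S)$. This gives (6) for every $t$ and $n$, and the rest of the argument is unchanged. $\square$

**Variants.** Using the second inequality of Theorem 1 in the last window gives the bounds for $\mathrm{gib}$. The selection rule enters only through (5), which remains true if an example with at least as much information gain is selected instead. If the expected score falls short of the maximum by at most $\xi$, then (5) holds with $\max(\gamma_j-\xi,0)$ in place of $\gamma_j$. This adds $2k\xi$ to (6).

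## C Proof of Theorem 6

### C.1 What the Potentials Can Express

For an ordered pair $A=(a,a')$ of distinct labels, a *bit of type $A$* is a variable restricted by a unary factor to $\{a,a'\}$, with $a$ read as 0 and $a'$ as 1. Up to unary factors, a positive function of two bits $u,u'$ equals $e^{Juu'}$. We call $J$ its *coupling*.

**Lemma 3.** *In cases (ii) and (iii), there is a type $A$ such that $\mathcal F$-models with latent variables realize every coupling $J\ge0$ between two bits of type $A$. In case (iii), $A$ can be chosen so that they realize every real coupling.*

*Proof.* Let $G$ range over the binary functions obtained from a potential by fixing all but two arguments, taken in either order. For $A=(a,a')$ and $C=(c,c')$, the coupling of $G$ on bits of these types is
$$J_G(A,C)=\ln\frac{G(a,c)\,G(a',c')}{G(a,c')\,G(a',c)}.$$
Replacing $A$ by its reversal $\bar A$ changes the sign, and likewise for $C$. Form the undirected graph on ordered pairs, with loops allowed, in which $A\sim C$ if $J_G(A,C)>0$ for some $G$. Reversal is an automorphism of this graph. If there is no edge, all mixed differences of each $\ln F$ vanish, and we are in case (i).

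Parallel couplings add. Joining two positive couplings $J_1,J_2$ in series, through a latent bit with unary weights $(1,t)$, gives the coupling
$$\ln\frac{(1+t)(1+te^{J_1+J_2})}{(1+te^{J_1})(1+te^{J_2})}.$$
This is continuous in $t$, zero at $t=0$, and positive for $t>0$. So if $A\sim C$, the walk $A,C,A$ realizes all nonnegative couplings on type $A$. If some $A$ is connected to $\bar A$, we also obtain a negative coupling on type $A$, and hence all real couplings.

It remains to show that if no $A$ is connected to $\bar A$, then an ordering as in (ii) exists. In this situation reversal pairs up the components. Choose one component from each pair and call its members *positive*. For positive $A$ and $C$ we have $J_G(A,C)\ge0$, since otherwise $A\sim\bar C$. Define
$$\psi(a)=\sum_G\ \sum_{(c,c')\text{ positive}}\ln\frac{G(a,c')}{G(a,c)}.$$
For positive $A=(a,a')$,
$$\psi(a')-\psi(a)=\sum_G\sum_{C\text{ positive}}J_G(A,C)\ge0,$$
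with equality only if $A$ is isolated.

Order the labels by $\psi$, breaking ties arbitrarily. Then every increasing pair is positive or isolated. So $J_G(A,C)\ge0$ for all increasing pairs $A$ and $C$. Thus each $\ln F$ has increasing differences in every two arguments, which on a product of chains is equivalent to supermodularity. $\square$

For the Potts potential with at least three classes, $(0,1)\sim(0,2)\sim(1,2)\sim(1,0)$. This gives a negative coupling between bits of the same type, which is impossible in cases (i) and (ii).

From now on, all variables are bits of the type given by Lemma 3. The constraint $u'\le u$ is the limit of $e^{-Wu'(1-u)}$ as $W\to\infty$, which has positive coupling. So inequalities and exact copies are available in both cases (ii) and (iii).

### C.2 Hiding Informative Blocks

For $t\in\{0,1\}$, let $P_t$ and $Q_t$ be distributions on $\{0,1\}^n$ with the same marginals on every set of at most $\ell$ coordinates.

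Let $\boldsymbol\theta$ be a random vector of *core bits*. A *core example* is one whose label is a copy of a core bit. To each of some core bits $\theta_u$, attach $N$ *blocks* of $n$ pool examples. The blocks are independent given $\boldsymbol\theta$. Among the $N$ blocks, $g$ are *good* and have distribution $P_{\theta_u}$. The others are *decoys* and have distribution $Q_{\theta_u}$.

Let $p^\circ$ be the prior in which all blocks are decoys. Let $E^\circ$ be the least error of a $T$-query policy under $p^\circ$, counting only the weighted mistakes on core examples.

**Lemma 4.** *For every rule of order $\ell$, there is a placement of the good blocks for which its error after $T$ queries is at least $E^\circ-Tg/N$.*

*Proof.* Fix a placement and the random bits of the rule. Consider a history that touches no good block. Its joint probability with $\boldsymbol\theta$ is the same as under $p^\circ$. So is the posterior of any $\ell$ labels, because blocks are independent given $\boldsymbol\theta$ and each good block contributes at most $\ell$ coordinates.

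Hence the policy trees of the rule under the two priors agree until a good block is queried. Paths that avoid good blocks contribute equally to the two core errors. The other paths contribute at most their total probability to the core error under $p^\circ$. The run under $p^\circ$ does not depend on the placement, so for a uniformly random placement this probability averages at most $Tg/N$. Average over the random bits as well, and then fix a placement. $\square$

### C.3 Two Kinds of Blocks

Put $d=\ell+1$.

**Parity blocks, for case (iii).** Take $n=d$. Let $P_t$ be uniform on the strings of parity $t$, and let $Q_0=Q_1$ be uniform on all strings. The marginals of order $\ell$ agree. To realize $P_\theta$, add latent bits $u_1\ge\dots\ge u_d$ and the factor
$$\exp\Big(-W\big(\theta+\textstyle\sum_iy_i-2\sum_iu_i\big)^2\Big),\qquad W\to\infty.$$
This is a product of unary and pairwise factors. Each string of parity $\theta$ has exactly one extension that survives the limit, and other strings have none.

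**Mixture blocks, for case (ii).** A block draws a latent *rate* $\mu$, and then $n$ independent Bernoulli$(\mu)$ labels. When $\theta=0$,
$$\mu=\tfrac12\big(1+\cos(\pi j/d)\big),$$
where $j$ is uniform on the odd residues modulo $2d$ in a good block, and on the even residues in a decoy. When $\theta=1$, the rate equals 1 with probability $\alpha\le1/2$, and is otherwise drawn as for $\theta=0$.

The probability of a pattern on at most $\ell$ labels is a polynomial in $\mu$ of degree less than $d$. It is therefore a trigonometric polynomial of degree less than $d$ in the angle $\pi j/d$. Such a polynomial has the same average over any $d$ equally spaced points of the circle. So the marginals of order $\ell$ agree.

We use two further properties.

- **(M1)** In a good block, every rate other than 1 is at most $1-\sin^2(\pi/2d)\le1-d^{-2}$. The rate 1 has probability $\alpha\theta$.
- **(M2)** In a decoy, the rate 1 has probability $1/d$ when $\theta=0$. The likelihood ratio of the rate, for $\theta=1$ against $\theta=0$, takes the values $1-\alpha$ and $1-\alpha+d\alpha$. Its second moment under $\theta=0$ is at most $1+d\alpha^2$.

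These blocks need only nonnegative couplings. Let $\mu_0<\dots<\mu_d=1$ be the possible rates, and let $\nu_\theta$ be the distribution of the index. Perturb the rates into $(0,1)$, keeping their order. Perturb $\nu_0$ to have full support, keeping $\nu_1=(1-\alpha)\nu_0+\alpha\delta_d$. Encode the index as $i=u_1+\dots+u_d$, with latent bits $u_1\ge\dots\ge u_d$.

Every positive function of $i$ is now a product of unary factors in these bits. Also,
$$\nu_\theta(i)=\nu_0(i)(1-\alpha)^\theta e^{J\theta u_d}\quad\text{for some }J>0.$$
A label $y$ contributes the factor $(1-\mu_i)\exp(y\,\mathrm{logit}\,\mu_i)$, and $\mathrm{logit}\,\mu_i$ is an affine function of the bits with positive coefficients. So all couplings are nonnegative. Letting the perturbation vanish gives the required blocks.

### C.4 Completing the Proof

**Case (i).** The labels are independent, so querying $x$ removes exactly $w_x(1-\max_cp_0[c;x])$ from the error. Choosing the $k$ largest values is optimal and is a rule of order 1.

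**Case (iii).** Use one fair core bit $\theta$. Its copy is the only test example and lies outside the pool. Attach parity blocks with $g=1$. Then $\mathrm{OPT}_{\ell+1}=0$ and $E^\circ=1/2$. Apply Lemma 4 with $N\ge100T$.

**Case (ii).** After reordering the labels, every prior in $\mathcal P(\mathcal F)$ is attractive. The upper bound follows from Theorem 4.

For the lower bound, use the same test example with $\mathbb P[\theta=1]=1/4$. Attach mixture blocks with
$$n=\lfloor k/2\rfloor,\qquad g=\lfloor k/(4d^2)\rfloor,\qquad\alpha=64\epsilon/g.$$
Put $\kappa=k/d^2$, so that $\kappa\ge6\ln(1/\epsilon)$. Then $g\ge\kappa/8$, $\alpha g\le1/2$, and $ge^{-n/d^2}\le(\kappa/4)e^{-\kappa/3}\le\epsilon$.

Consider the policy that reads the good blocks in turn, leaving each at its first zero. It predicts 1 if it sees a complete block of ones within $k$ queries. If $\theta=0$, this has probability at most $ge^{-n/d^2}\le\epsilon$, by (M1).

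If $\theta=1$, some good block has rate 1 with probability $1-(1-\alpha)^g\ge\alpha g/2$. Given the index of the first such block, the earlier blocks cost at most $gd^2\le k/4$ queries in expectation. With probability at least $1/2$ they cost at most $k/2$, which leaves enough queries to finish that block. Hence
$$\mathrm{OPT}_k\le\tfrac14\big(1-\alpha g/4\big)+\epsilon=\tfrac14-3\epsilon.$$

Under $p^\circ$, any $T$-query policy can be simulated from the rates of $T$ decoys. If $\mathrm{LR}$ is the likelihood ratio of these rates, then
$$E^\circ\ge\tfrac14\,\mathbb P[\mathrm{LR}\le3\mid\theta=1].$$
By (M2), given $\theta=1$, the variable $\ln\mathrm{LR}$ is a sum of $T$ independent terms. Each has mean at most $d\alpha^2$ and lies in an interval of length at most $2d\alpha$. Suppose that
$$T\le\frac1{8d^2\alpha^2\ln(1/\epsilon)}.\tag{7}$$
Then the mean of the sum is at most $1/2$, and Hoeffding's inequality gives
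$$\mathbb P[\mathrm{LR}>3\mid\theta=1]\le\exp\big(-1/(8Td^2\alpha^2)\big)\le\epsilon.$$
By Lemma 4 with $N$ large, the rule has error at least $1/4-\epsilon$ on some placement. This exceeds $\mathrm{OPT}_k+\epsilon$. The right side of (7) is at least $ck^2/(\ell^6\epsilon^2\ln(1/\epsilon))$ for an absolute constant $c>0$. $\square$

## D Proof of Theorem 7

**The instance.** Let $2^D$ be the least power of two above $CT\ln T$, where $C$ is a large absolute constant. Put $\eta=2^{-D}/5$.

Place core bits on a complete binary tree of depth $D$. The root is 1. Children of a 1 are independent fair bits, and children of a 0 are 0. This uses only inequalities and unary factors. Attach blocks to every internal node except the root. Put so many copies of each leaf in the pool, the same number for each, that the blocks have total weight at most $2^{-D}/10$. The number of copies is chosen after $N$.

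Let $\delta=1/(800D^2)$. In case (iii), use parity blocks with $g=1$. In case (ii), use mixture blocks with
$$\alpha=(dT)^{-1/2},\qquad g=\lceil\alpha^{-1}\ln(1/\delta)\rceil,\qquad n=\lceil d^2\ln(g/\delta)\rceil.$$
In both cases, the $gn$ labels in the good blocks of a node determine its bit with error probability at most $\delta$, given $\boldsymbol\theta$. For mixture blocks, we declare 1 if some good block is all ones, and use (M1).

Let $Z$ be the set of leaves equal to 1, so $\mathbb E|Z|=1$. Let $\mathbb P^*$ be the distribution reweighted by $|Z|$. Equivalently, pick a uniform leaf and condition on its being 1. Under $\mathbb P^*$, generation $i$ contains $1+i/2\le D$ ones in expectation. By symmetry, each fixed leaf lies in $Z$ with probability at most $D2^{-D}$.

**A good policy.** Start at the root and examine both children of every node found to be 1. Examine internal nodes through their good blocks, and query leaves directly. Stop after $40D^2$ nodes. Predict 1 exactly on the copies of leaves that were seen to be 1.

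Under $\mathbb P^*$, a complete error-free search examines at most $2D^2$ nodes in expectation. So the policy fails to find all of $Z$ with probability at most $1/20+40D^2\delta=1/10$. The expected number of misclassified leaves under the prior is at most
$$\mathbb E\big[|Z|\,\mathbf 1[\text{failure}]\big]=\mathbb P^*[\text{failure}]\le1/10.$$
Adding the weight of the blocks gives $\mathrm{OPT}_k\le\eta$ for $k=40D^2gn$. This $k$ has the stated order in both cases.

**All policies fail under $p^\circ$.** Fix a deterministic policy with $T$ queries, and let $\hat Z$ be the set of leaves that it predicts to be 1. If $|\hat Z|\le20D$, let it also query all of $\hat Z$. Say that a *hit* occurs if it queries a leaf in $Z$.

Suppose there is no hit and $|Z|\le10D$. Then either $\hat Z\cap Z=\emptyset$ or $|\hat Z|>2|Z|$. In both cases $|\hat Z\triangle Z|\ge|Z|$. Since $\mathbb P^*[|Z|>10D]\le1/10$, we obtain
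$$\mathbb E|\hat Z\triangle Z|\ge\tfrac9{10}-\mathbb P^*[\text{hit}].$$

A hit occurs exactly when a leaf of $Z$ is queried in the modified run that answers 0 to every leaf query. Compare this with a reference run that also draws every block from $Q_0$. The reference run is independent of $\boldsymbol\theta$, so it queries a leaf of $Z$ with probability at most $(T+20D)D2^{-D}$.

For parity blocks, the two runs have the same distribution. For mixture blocks, record the rate of each block when it is first touched. Given $\boldsymbol\theta$, the density of the modified run with respect to the reference run is a product of at most $T$ factors. By (M2), each factor has conditional second moment at most $1+1/T$. In both cases, Cauchy–Schwarz gives
$$\mathbb P^*[\text{hit}]\le\sqrt{e\,(T+20D)\,D\,2^{-D}}\le\tfrac1{10}$$
for $C$ and $T$ large.

Thus at least $0.8$ leaves are misclassified in expectation, and $E^\circ\ge0.7\cdot2^{-D}$. Lemma 4 with $N\ge10Tg2^D$ gives a placement on which the rule has error at least $0.6\cdot2^{-D}=3\eta$. $\square$
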